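# Tight Limits on the Speeds and Segments of Multi-Speed Dubins Paths in Time-Risk Optimal Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how closely the Generalized Multi-Speed Dubins Motion Model (GMDM) of Wilson, Gupta and Wettergren can approach time-risk optimal motion. The setting is theirs: a point vehicle with instantaneous speed changes, and a collision-time cost with risk weight $\lambda$.

First, arbitrarily long chains of GMDM paths are allowed. For every finite speed set, the worst-case ratio to the optimum over all environments is found exactly. For $\lambda\ge1$, a geometric set of $k$ speeds that omits the maximum speed has the best possible ratio, $1+\Theta(1/k)$. For the vehicle studied with GMDM, two such speeds give a better guarantee than three uniformly spaced ones.

Second, the number of segments is limited to $N$ and $\lambda>1$. Docking at clearance $\delta$ beside one straight wall has optimal cost $\Theta(\log(1/\delta))$. Every path of $N$ lines and arcs is worse by a factor $\delta^{-\Omega(1/N)}$, whatever its speed profile. The exponent is sharp up to a constant shift of $N$, and a similar lower bound holds for polynomial pieces of fixed degree. One tractrix segment reduces the ratio to a constant.

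## I. Introduction

GMDM [1] assigns a speed to each of the three segments of a Dubins path, so that a planner can trade travel time against collision risk. The experiments in [1] show the time-risk cost falling as speeds are added. This paper establishes how far such improvements can go. It gives the exact worst-case loss caused by a finite speed set, and nearly matching bounds on the loss caused by a finite number of segments.

### A. Literature Review

Dubins [2] proved that a shortest curve of curvature at most $1/r$ between two poses exists and has at most three segments, each a line or an arc of radius $r$. Wolek et al. [3] showed that the two extreme speeds suffice for minimum time without obstacles. Song et al. [4] introduced planning with a collision-time risk, and [1], [5] combined it with GMDM. The time-risk comparisons in [1], [5] are empirical.

Existing guarantees concern other objectives. Pinsky et al. [6] bound the travel time relative to the best lattice path. Donald et al. [7] approximate minimum time under a speed-dependent safety margin. The author knows of no earlier bound on the speeds or segments needed for the cost of [1].

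Several ingredients below are classical. Rapid switching is the standard device of relaxed controls [8], and mixing two adjacent speeds is familiar from processor scheduling [9]. Estimating a logarithmic derivative root by root is standard for polynomials [10]. Approaching a surface at constant time to contact is a known landing strategy [11].

### B. Motivation

The model GMDM-$k$ uses $k$ uniformly spaced speeds and $6k^3$ path types, so speeds are expensive. It is natural to ask what $k$ speeds guarantee and where they should be placed. The authors of [1] also propose varying the speed within a segment and using polynomial smoothing. A lower bound should cover these extensions too.

### C. Contributions

- **Speeds, with no limit on segments**
  - The exact worst-case ratio of every finite speed set, for all $\lambda\ge0$ (Theorem 1).
  - An explicit formula and an optimal set of $k\ge2$ speeds, for $\lambda\ge1$ (Theorem 2 and Corollary 1).
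- **Segments, with no limit on speeds, beside one wall and for $\lambda>1$**
  - Lower bounds that are exponential in the optimal cost for fixed $N$, with nearly matching constructions for lines and arcs (Theorem 3).
  - A lower bound on the number of samples used by planners with GMDM edges (Corollary 2).

### D. Organization

Section II states the problem. Sections III and IV analyze speeds and segments. Section V evaluates the formulas, Section VI discusses their scope, and Section VII concludes. Appendices A–C contain the proofs.

## II. Problem Description

Choose units in which the minimum speed and the collision-time threshold $t^\star$ both equal 1. The pose $\mathbf p=(x,y,\theta)$ obeys

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad |\dot\theta|\le\omega,\qquad 1\le v\le K,$$

with measurable controls, where $K=v_{\max}/v_{\min}>1$. The minimum turning radius is $r=1/\omega$.

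An *environment* is a closed obstacle set in the plane, and a path is *feasible* if it avoids this set. Let $d(\mathbf p)\in(0,\infty]$ be the distance to the obstacles along the heading ray. The cost of [1] is

$$J=\int g(v/d)\,dt,\qquad g(z)=\begin{cases}1,&z\le1,\\(1+z\log z)^\lambda,&z\ge1.\end{cases}$$

Let $J^*$ be its infimum over feasible paths from a start pose to a different goal pose.

For $\lambda\ge1$, the function $g$ is convex. Since $1/z+\log z$ is nondecreasing on $[1,\infty)$, so is $g(z)/z^\lambda$. Hence

$$g(z)\ge z^\lambda\ge z,\qquad zg'(z)\ge\lambda g(z)\qquad(z>1).\tag{1}$$

Let $g^{-1}$ be the inverse of $g$ on $[1,\infty)$, and put

$$\Phi(q)=q/g^{-1}(q)\ge1\qquad(q\ge1).$$

**Definition 1 (Chain).** Let $V=\{v_1<\dots<v_k\}\subset[1,K]$. A *$V$-chain* is a finite concatenation of segments, each with a constant speed in $V$ and a turning rate in $\{0,\pm\omega\}$. Equivalently, it is a concatenation of GMDM paths with these controls.

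**Definition 2 (Worst-case ratio).** Let $J_V$ be the infimum of $J$ over feasible $V$-chains from start to goal, with $\inf\emptyset=\infty$. Then $\rho(V)$ is the supremum of $J_V/J^*$ over all environments and pose pairs with $J^*<\infty$.

## III. Speed Analysis

### A. Exact Worst-Case Ratio

Suppose $v_1=1$. For $m\in[1,K]$ and $D>0$, define

$$E_V(m,D)=\min\Big\{\sum_j\tau_j\,g(v_j/D):\ \tau_j\ge0,\ \sum_j\tau_j\ge1,\ \sum_j\tau_jv_j=m\Big\}.\tag{2}$$

This is the least cost of imitating one unit of time at speed $m$, with obstacles at distance $D$ ahead. The imitation covers the same length. It takes at least as long, so it can turn through the same angle.

**Theorem 1 (Exact ratio).** *Let $\lambda\ge0$. If $v_1>1$, then $\rho(V)=\infty$. If $v_1=1$, then*

$$\rho(V)=\sup_{1\le m\le K,\ D>0}\frac{E_V(m,D)}{g(m/D)}.\tag{3}$$

*The value is unchanged if only polygonal environments are considered. It is also unchanged if chains are replaced by all paths with speeds in $V$.*

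*Proof.* See Appendix A. ∎

The lower bound uses a circular corridor with thin fins along its forward tangents. A vehicle that follows the circle looks between the fins and almost always sees a distance of about $D$. No pose sees appreciably farther, so weaving cannot compensate for a missing speed.

**Remark 1.** For $\lambda=0$, formula (3) gives $\rho(\{1,K\})=1$. Thus, chains with the two extreme speeds approach the minimum time among arbitrary obstacles.

### B. Optimal Speed Selection

Put $f(1)=1$ and, for $q>1$,

$$f(q)=1+\max_{1\le x\le q}\ (x-1)\min\Big\{1,\frac{g(q/x)-1}{q-1}\Big\}.$$

**Theorem 2 (Explicit ratio).** *Let $\lambda\ge1$ and $v_1=1$. Then*

$$\rho(V)=\max\Big\{\frac K{v_k},\ f\Big(\frac{v_2}{v_1}\Big),\dots,f\Big(\frac{v_k}{v_{k-1}}\Big)\Big\}.$$

*The function $f$ is continuous and nondecreasing. It equals $\Phi$ when $\lambda\ge2$. Moreover, $f(1+h)=1+c_\lambda h+O(h^2)$, where*

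$$c_\lambda=\begin{cases}\lambda/4,&1\le\lambda\le2,\\1-1/\lambda,&\lambda\ge2.\end{cases}$$

*Proof.* See Appendix B1. ∎

**Corollary 1 (Best $k$ speeds).** *Let $\lambda\ge1$ and $k\ge2$, and let $q>1$ solve $q^{k-1}f(q)=K$. Among all sets of at most $k$ speeds, $\{1,q,\dots,q^{k-1}\}$ minimizes $\rho$. Its ratio is*

$$f(q)=1+c_\lambda\frac{\log K}{k}+O(k^{-2}).$$

*The uniformly spaced speeds of GMDM-$k$ have ratio*

$$f\Big(1+\frac{K-1}{k-1}\Big)=1+c_\lambda\frac{K-1}{k}+O(k^{-2}).$$

*Proof.* A solution $q$ exists by continuity. A set with ratio below $f(q)$ must contain 1, have all consecutive quotients below $q$, and satisfy $K/v_k<f(q)$. Multiplying gives $K<q^{k-1}f(q)$, a contradiction. The formulas follow from Theorem 2. ∎

Fins are needed only for the exact value. The order $1/k$ already appears in front of a wall.

**Proposition 1.** *Let $\lambda>1$, let the obstacle be $\{y\le0\}$, and let the start and goal be $(0,K,-\pi/2)$ and $(0,1,-\pi/2)$. Then $J^*=\log K$. Every feasible path using at most $k$ speeds costs at least $J^*+c/k$, where $c>0$ depends only on $\lambda,K,\omega$.*

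*Proof.* See Appendix B2. ∎

## IV. Segment Analysis

Throughout this section, $\lambda>1$ and $\beta=1-1/\lambda$.

**Definition 3 (Docking problem).** The obstacle is $\{y\le0\}$. The start is $(0,y_0,0)$ and the goal is $(0,\delta,0)$, where $y_0>0$ is fixed and $H=\log(y_0/\delta)\ge1$.

A single LSL path solves this problem in a time bounded independently of $\delta$. It turns left through $3\pi/2$, descends by $y_0-\delta$, and turns left through $\pi/2$. The difficulty therefore comes from the risk alone.

Consider feasible paths whose curves have at most $N$ pieces, with **any** admissible speed profile. Denote the infimum of their costs by

- $J_N^{\rm sat}$, if the pieces are lines or arcs with radius in $[r,Kr]$, as in GMDM-$k$;
- $J_N^{\rm arc}$, if the pieces are lines or arcs of any radius;
- $J_{N,\nu}^{\rm poly}$, if polynomial curves of degree at most $\nu\ge2$ are also allowed.

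**Theorem 3 (Segment bounds).** *There are constants $c,C>0$, depending only on $\lambda,K,\omega,y_0$, such that $H\le J^*\le CH$ and*

$$c\Big(\frac{y_0}\delta\Big)^{\frac{2\beta}{N+5}}\le\frac{J^{\rm sat}_N}{J^*}\le C\Big(\frac{y_0}\delta\Big)^{\frac{2\beta}{N-4}},\tag{4}$$

$$c\Big(\frac{y_0}\delta\Big)^{\frac{\beta}{2N}}\le\frac{J^{\rm arc}_N}{J^*}\le C\Big(\frac{y_0}\delta\Big)^{\frac{\beta}{2N-6}}.\tag{5}$$

*With a constant $c'>0$ that also depends on $\nu$,*

$$\frac{J^{\rm poly}_{N,\nu}}{J^*}\ge c'\Big(\frac{y_0}\delta\Big)^{\frac{\beta}{\nu N}}.\tag{6}$$

*The lower bounds hold for all $N\ge1$. The upper bounds hold for $N\ge5$ and use only the minimum speed, with turning rates $0,\pm\omega$ in (4). A path of four lines and arcs and one tractrix costs at most $CH$.*

*Proof.* See Appendices C1 and C2. ∎

**Remark 2.** The upper bounds use one speed, whereas the lower bounds allow every speed profile. Thus, additional speeds cannot change the leading coefficient of the exponent, even if they vary within segments. Additional turning rates divide that coefficient by four. In both classes, a bounded ratio requires order $J^*$ segments, and that many suffice.

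A sampling-based planner such as RRT$^*$ [12] can join many GMDM paths, but it must first find suitable waypoints.

**Corollary 2 (Samples).** *In the docking problem, let a planner join the start, the goal and $n$ random poses by GMDM paths. Suppose each random pose has density at most $\mu$ on $\mathrm{SE}(2)$. For fixed $a\ge1$ and all small $\delta$, the probability of finding a path of cost at most $aJ^*$ is*

$$O\big(\mu\,n\,\delta^{3/2}H^{1+9/\beta}\big).$$

*Proof.* See Appendix C3. ∎

## V. Results and Discussion

The experiments in [1] use $v_{\min}=0.3$ m/s, $v_{\max}=1$ m/s and $\lambda=2$. Table I evaluates Theorem 2 and Corollary 1 for these values. The ratios do not depend on $\omega$ or $t^\star$.

**Table I. Worst-case time-risk ratios of chains (rounded).**

| $k$ | Path types | Uniform speeds | Optimal speeds | Optimal set (m/s) |
|---|---|---|---|---|
| 2 | 48 | 2.021 | 1.544 | 0.300, 0.648 |
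| 3 | 162 | 1.547 | 1.294 | 0.300, 0.481, 0.773 |
| 4 | 384 | 1.374 | 1.200 | 0.300, 0.422, 0.593, 0.833 |

Two optimal speeds give a slightly better guarantee than GMDM-3, and three give a better guarantee than GMDM-4. As $k$ grows, uniform spacing needs about $(K-1)/\log K\approx1.94$ times as many speeds for the same guarantee. This means about 7.3 times as many path types.

## VI. Practical Considerations

The ratios in Table I are worst-case values, and the chains that approach them may switch rapidly. The optimal set omits $v_{\max}$, so uniform spacing can be better in a particular environment, such as open space.

The segment bounds are informative when the goal clearance is small. All results concern the integral cost and first-order kinematics of [1]. They do not cover acceleration limits or the per-edge maximum-risk cost of [5].

## VII. Conclusions and Future Work

The worst-case loss from a finite speed set is known exactly, and geometric spacing minimizes it for $\lambda\ge1$. For $\lambda>1$, a fixed number of lines, arcs or fixed-degree polynomial pieces has unbounded loss beside a single wall, regardless of the speeds. One tractrix makes that loss bounded. It remains open whether lines, arcs and tractrices give a constant ratio in every convex polygon with a number of pieces depending only on the number of walls.

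## Appendix

A prime on $x$, $y$ or an angle denotes differentiation with respect to arc length $s$, except where another parameter is specified.

### A. Proof of Theorem 1

Assume $v_1=1$ until the last paragraph of A3. Let $\bar\rho$ be the right side of (3). Since $E_V(1,D)=g(1/D)$, we have $\bar\rho\ge1$. Linear programming duality gives

$$E_V(m,D)=\max\{A+Bm:\ A,B\ge0,\ A+Bv_j\le g(v_j/D)\text{ for all }j\}.\tag{7}$$

The restriction $B\ge0$ loses nothing. A feasible pair with $B<0$ has value at most $A+B\le g(1/D)$, which the feasible pair $(g(1/D),0)$ attains.

#### 1) Closing a small gap

**Lemma 1.** *Let a path $\mathbf p(s)$ have curvature $\kappa$ on an interval $W=[s_0,s_1]$ with $|W|<\pi r/2$. Suppose $|\kappa|<1/r$ on a subset of positive measure. Then any two poses sufficiently close to $\mathbf p(s_0)$ and $\mathbf p(s_1)$ are joined by a Dubins path of radius $r$ and length at most $2|W|$.*

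*Proof.* Choose sets $S_1,S_2\subset W$ of positive measure, with $S_1$ entirely before $S_2$, on which $|\kappa|$ is bounded away from $1/r$. For small $a\in\mathbb R^3$, start at $\mathbf p(s_0)$ and solve

$$\frac{d\theta}{ds}=\kappa+a_1\frac{\mathbf 1_{S_1}}{|S_1|}+a_2\frac{\mathbf 1_{S_2}}{|S_2|},\qquad \frac{d(x+iy)}{ds}=(1+a_3\mathbf 1_{S_1\cup S_2})e^{i\theta}.$$

This curve has curvature at most $1/r$ and length at most $2|W|$. Its final pose is smooth in $a$.

At $a=0$, the derivative $\partial_1$ changes the final heading. The derivatives $\partial_1-\partial_2$ and $\partial_3$ preserve it. They move the final position by

$$i\int_W w\,e^{i\theta}ds\qquad\text{and}\qquad\int_{S_1\cup S_2}e^{i\theta}ds,$$

where $w\ge0$ is continuous and not identically zero. Both integrals are nonzero and lie in a cone of opening less than $\pi/2$. Because of the factor $i$, the two displacements are independent.

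The inverse function theorem shows that every nearby final pose is attained. Invariance under rigid motions handles a perturbed initial pose. Dubins' theorem completes the proof. ∎

#### 2) The upper bound

Fix a feasible path $\gamma$ with pose $\mathbf p(s)$, speed $m(s)$ and curvature $|\kappa(s)|\le\omega/m(s)$. Put $F_j(\mathbf p)=g(v_j/d(\mathbf p))/v_j$.

The obstacle set is closed, so $d$ is lower semicontinuous and $F_j$ is upper semicontinuous. The path has positive clearance, so all $F_j$ are bounded by some $\Lambda$ near it.

Choose a minimizer $\tau(s)$ of (2) for $(m(s),d(\mathbf p(s)))$, replacing $d=\infty$ by $K$. The program has finitely many bases, so the choice can be made measurable. The weights $\pi_j=\tau_jv_j/m$ sum to 1 and satisfy

$$\sum_j\pi_j\frac\omega{v_j}\ge\frac\omega m\ge|\kappa|,\qquad \sum_j\pi_jF_j(\mathbf p)\le\bar\rho\,\frac{g(m/d)}m.\tag{8}$$

By the first inequality, each $\pi_j$ can be split between a left and a right turn at speed $v_j$ so that the mean curvature is $\kappa$.

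Take any subinterval of $\gamma$ and divide it into $n$ equal cells. In each cell, run every turn for a length equal to the integral of its weight. Anchor the resulting chain $\mathbf p_n$ at either end of the subinterval. Its heading agrees with that of $\gamma$ at the cell boundaries, so $\mathbf p_n\to\mathbf p$ uniformly. In particular, it is eventually feasible.

The indicator $\chi_{j,n}$ of speed $v_j$ converges weak-$*$ to $\pi_j$. Also, $\int(F_j(\mathbf p_n)-F_j(\mathbf p))_+\,ds\to0$ by upper semicontinuity and dominated convergence. Therefore

$$\limsup_n\int\sum_j\chi_{j,n}F_j(\mathbf p_n)\,ds\le\int\sum_j\pi_jF_j(\mathbf p)\,ds.\tag{9}$$

It remains to meet both end poses exactly.

*Case 1: $|\kappa|<1/r$ on a set of positive measure.* Choose an arbitrarily short interval $W$ satisfying Lemma 1. Approximate the part before $W$ from the start, and the part after $W$ from the goal. For large $n$, Lemma 1 closes the gap at speed 1. If $W$ is short enough, this link is feasible and costs at most $2\Lambda|W|$. By (8) and (9), $J_V\le\bar\rho J(\gamma)+2\Lambda|W|$. Let $|W|\to0$.

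*Case 2: $|\kappa|=1/r$ almost everywhere.* Then $m=1$ almost everywhere. Replace each of $n$ equal cells by a shortest Dubins path at speed 1. Each replacement is no longer than its cell, and its poses are within $O(1/n)$ of every pose of that cell. Upper semicontinuity and dominated convergence give $J_V\le J(\gamma)$.

Thus $\rho(V)\le\bar\rho$.

#### 3) The lower bound

Fix $m\in[1,K]$ and $D>0$. Put $R=m/\omega$ and

$$P(\alpha,\ell)=(R+i\ell)e^{i\alpha}\in\mathbb C.$$

For $\ell>0$, these are coordinates on the exterior of the circle of radius $R$. The curves of constant $\alpha$ are its forward tangent rays. For large $n$, define the open set

$$U_n=\Big\{\zeta:R-\tfrac1n<|\zeta|<\sqrt{R^2+D^2}+\tfrac1n\Big\}\setminus\Big\{P\big(\tfrac{2\pi j}n,\ell\big):j\in\mathbb Z,\ \ell\ge\tfrac1n\Big\}.$$

The removed rays are the fins. Put $\varepsilon_n=1/(n^2g(2nm))$. The compact set

$$\Big\{P(\alpha,\ell):0\le\ell\le\tfrac1{2n}\Big\}\cup\Big\{P(\alpha,\ell):0\le\ell\le D,\ \operatorname{dist}\big(\alpha,\tfrac{2\pi}n\mathbb Z\big)\ge\varepsilon_n\Big\}$$

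lies in $U_n$. Cover it by finitely many open squares contained in $U_n$, and take their union as the free space. This is a polygonal environment.

The start and goal are the counterclockwise tangent poses at $P(0,0)$ and $P(\pi/2,0)$. Following the circle at speed $m$ takes time $T=\pi/(2\omega)$. Along it, $d\ge1/(2n)$ always, and $d\ge D$ except for time $O(n\varepsilon_n)$. Hence

$$J^*\le T\,g(m/D)+o(1).\tag{10}$$

*Claim: if $D'>D$ and $n$ is large, then $U_n$ contains no line segment of length $D'$.*

Otherwise, a subsequence of such segments converges to a segment $I$ of length $D'$ in the annulus $R\le|\zeta|\le\sqrt{R^2+D^2}$. The coordinate $\alpha$ is constant on every compact subsegment of $I$ outside the inner circle. Indeed, if it varied, the approximating segments would meet a fin by the intermediate value theorem.

The segment $I$ meets the inner circle in at most one point. That point cannot be interior to $I$, because both halves would then lie on the forward ray starting there. So $I$ lies on one forward ray and has length at most $D$. This proves the claim.

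Consequently, $d\le D'$ at every free pose. Every feasible path takes time at least $T$, because its heading must change by at least $\pi/2$. By radial projection, its length is at least $(R-1/n)\pi/2=mT-o(1)$.

Let $(A,B)$ solve (7) for $(m,D')$. Any feasible path with speeds in $V$ has

$$J\ge\int(A+Bv)\,dt\ge(A+Bm)T-o(1)=T\,E_V(m,D')-o(1).$$

With (10), this gives $\rho(V)\ge E_V(m,D')/g(m/D)$. Let $D\uparrow D'$ and take the supremum to obtain (3).

Finally, suppose $v_1>1$. Use the same poses with $m=1$, and a polygonal free space contained in the $1/n$-neighborhood of the circle and containing the circle. Suppose paths with speeds in $V$ existed for infinitely many $n$. A subsequence of their initial parts of length $\pi r/4$ would converge in $C^1$ to an arc of radius $r$. This is impossible, since their curvatures are at most $\omega/v_1<1/r$. ∎

### B. Explicit Speed Bounds

#### 1) Proof of Theorem 2

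We first reduce (3) to $D=m$. If $D\ge m$, the quotient in (3) is at most $E_V(m,m)$, since $E_V$ is nonincreasing in $D$.

If $D<m$, lower $m$ to $\max\{D,1\}$. By (7), this does not decrease $E_V(m,D)/m$. By (1), it does not increase $g(m/D)/m$. The new quotient is 1 or $E_V(D,D)$. Therefore

$$\rho(V)=\sup_{1\le m\le K}E_V(m,m).$$

Let $a$ be the largest speed in $V$ not exceeding $m$, and let $b$ be the next speed. Put

$$B=\min\Big\{\frac1a,\ \frac{g(b/m)-1}{b-a}\Big\},$$

or $B=1/a$ if $a=v_k$. Then $E_V(m,m)=1+B(m-a)$.

For the inequality $\le$, use either speed $a$ alone or the mixture of $a$ and $b$ of total duration 1. For $\ge$, use the pair $(1-aB,B)$ in (7). It is feasible at speeds $v\le a$ because $1+B(v-a)\le1$. It is feasible at speeds $v\ge b$ by convexity of $g$. Substituting $x=m/a$ and $q=b/a$ gives the formula for $\rho(V)$.

For fixed $x\ge1$, the quotient $(g(q/x)-1)/(q-1)$ is the slope of a chord of the convex function $t\mapsto g(t/x)$ from $t=1$. It is therefore nondecreasing in $q$, and so is $f$. Continuity is clear for $q>1$, and $1\le f(q)\le q$ gives it at 1.

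With $q=1+h$ and $x=1+\xi h$,

$$f(1+h)=1+h\max_{0\le\xi\le1}\xi\min\{1,\lambda(1-\xi)\}+O(h^2).$$

The maximum equals $c_\lambda$.

Now let $\lambda\ge2$ and $Z=g^{-1}(q)$. For $x\le q/Z$, the expression maximized in $f$ is $x-1$. For $x\ge q/Z$, it is $\varphi(z)/(q-1)$, where

$$z=q/x\in[1,Z],\qquad \varphi(z)=(q/z-1)(g(z)-1).$$

Using (1), $z\le g(z)\le q$ and $g(z)-1\ge\lambda(z-1)$, we get

$$\frac{z^2\varphi'(z)}q=\Big(1-\frac zq\Big)zg'-(g-1)\ge\lambda(g-z)-(g-1)\ge\lambda(\lambda-2)(z-1)\ge0.$$

The maximum is thus at $x=q/Z$, and $f(q)=q/Z=\Phi(q)$. ∎

#### 2) Proof of Proposition 1

Beside the wall $\{y\le0\}$, we have $v/d=(-\dot y/y)_+$. Since $g(z)\ge z$, every feasible path satisfies

$$J\ge\log(y_{\rm start}/y_{\rm end}).\tag{11}$$

Descending vertically with $v=y$ attains equality, so $J^*=\log K$.

Put $\phi=-\sin\theta/y$ and $b=\min\{1,\lambda-1\}$. By (1), $g(z_+)-z\ge b|z-1|$ for all real $z$. As $v\phi=-\dot y/y$,

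$$J-\log K\ge b\int|v\phi-1|\,dt\ge b\int\min_j|\phi-1/v_j|\,dt.$$

We may assume $J\le\log K+1$. Applying (11) to initial parts of the path gives $y\ge1/e$. Hence $|\dot\phi|\le\Lambda:=e\omega+e^2K$. The value of $\phi$ runs from $1/K$ to 1, so

$$J-\log K\ge\frac b\Lambda\int_{1/K}^1\min_j|\phi-1/v_j|\,d\phi\ge\frac{b(1-1/K)^2}{4\Lambda k}.\qquad∎$$

### C. Segment Bounds

Here $c,C$ denote positive constants with the dependence allowed in Theorem 3. Put $u=1/d=(-y'/y)_+$. We use two elementary estimates.

First, if $q=g(Z)$ with $Z\ge1$, then $\Phi(q)=q^\beta(1/Z+\log Z)$ and $Z^\lambda\le q\le Z^{2\lambda}$. Consequently,

$$q^\beta\le\Phi(q),\qquad c(1+\log q)q^\beta\le\Phi(q)\le C(1+\log q)q^\beta.\tag{12}$$

Second, consider a descending line or arc above the wall, and let $\sigma$ be the length remaining to its end. Then

$$u\le1/\sigma\ \text{ on a line},\qquad u\le2/\sigma\ \text{ on an arc}.\tag{13}$$

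For an arc, $-y'$ is nonnegative and concave in arc length. Its integral over the remaining part is therefore at least $\sigma(-y')/2$, and this integral is less than $y$. For a line, the integral equals $\sigma(-y')$.

#### 1) Lower bounds in Theorem 3

Let $Q=\int g(u)\,ds$. Since $1\le v\le K$, we have $Q\le KJ$. Also, $Q$ is at least $H$ and at least the total length. Define $Z\ge1$ and $G$ by

$$G=g(Z),\qquad G/Z=1+Q/N.$$

As $g(z)/z$ is nondecreasing for $z\ge1$,

$$\int(u-Z)_+\,ds\le QZ/G\le N.\tag{14}$$

We now bound the contribution of $\min\{u,Z\}$ to the decrease of $\log y$ on each piece. Pieces that end no lower than they start can be ignored.

*Lines and arcs.* Restrict the piece to the part between its last visit to its initial height and the next visit to its final height. This part is descending. By (13), a line of length $\ell$ contributes at most $1+\log(1+\ell Z)$. An arc contributes at most twice this amount.

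*Polynomials.* Parametrize a piece of length $\ell$ by $t\in[0,1]$. Markov's inequality [10] states that $|\dot P|\le2\nu^2\max|P|$ on $[0,1]$ when $\deg P\le\nu$. Apply it to each component of the displacement from the initial point, in an arbitrary direction. This gives $ds/dt\le2\nu^2\ell$.

If $\zeta_j$ are the roots of $y(t)$, then

$$-\frac{\dot y}y=\sum_j\operatorname{Re}\frac1{\zeta_j-t}\le\sum_{j:\ \operatorname{Re}\zeta_j>t}\frac1{\operatorname{Re}\zeta_j-t}.$$

Truncating each term at $2\nu^2\ell Z$ and integrating gives

$$\int\min\{u,Z\}\,ds\le\nu\big(1+\log(1+2\nu^2\ell Z)\big).$$

By concavity, the piece lengths satisfy

$$\sum_i\log(1+\ell_iZ)\le N\log(1+QZ/N)\le N\log G.$$

Together with (14), this yields

$$H\le M(\log G+C),\tag{15}$$

with $M=2N$ for lines and arcs, and $M=\nu N$ when polynomials are allowed.

*Radii at most $Kr$.* We show that (15) holds with $M=(N+5)/2$. This is immediate if $H\le2\log Z$. Otherwise, keep only the path after its last visit to height $y_0/Z^2$. Along it, $\log y$ decreases by $H-2\log Z$.

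A descending arc of radius $R$ and length $\ell$ loses height at least

$$R(1-\cos(\ell/R))\ge\frac{2\ell^2}{\pi^2R}.$$

Thus, each remaining descending arc has length at most $C/Z$ and contributes at most $C$. Adjacent lines can be merged, so there are at most $n=\lceil N/2\rceil$ lines. They contribute at most

$$n+n\log(1+QZ/n)\le n+n\log(2G).$$

Since $Z\le G$, we obtain $H\le(n+2)\log G+CN$, as required.

*Conclusion.* Put $\eta=H/M$. From (12) and (15),

$$N+Q=N\Phi(G)\ge cN(1+\eta)e^{\beta\eta}\ge cHe^{\beta\eta}.$$

If $N\le H$, then $N+Q\le2Q$. If $N>H$, then $\eta\le2$ and $Q\ge H$. In both cases,

$$J\ge cH\,e^{\beta H/M}.$$

The bound $J^*\le CH$, proved next, gives the lower bounds in (4)–(6).

#### 2) Upper bounds in Theorem 3

All constructions use speed 1. Put $\ell_0=\max\{2,2r,2y_0\}$, and write the heading as $-\psi$.

*Positioning.* Each construction below descends from height $y_0$ to a horizontal pose at height $\delta$. Its initial angle $\psi\le\pi/3$ satisfies $r(1-\cos\psi)\le y_0/2$. Translate the descent so that it ends at the goal.

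Join the start to the descent by an LSL path of radius $r$. Both turning circles lie at height at least $y_0/2$, and hence so does this path. Its length is at most the length of the descent plus $C$. Positioning thus adds three pieces and changes a cost $J_0$ to at most $C(1+J_0)$.

*The tractrix.* Starting at height $y_0$, follow the curve

$$y=\ell_0\sin\psi,\qquad\psi'=-\tan\psi/\ell_0.$$

Here $\psi\le\pi/6$, so the curvature is below $1/r$. Also, $d=\ell_0$ and $y'=-y/\ell_0$.

Leave the tractrix at an angle $\psi$ along a left arc of radius $\ell_0$. This arc becomes horizontal at height

$$\ell_0(\sin\psi-1+\cos\psi)\ge\tfrac12\ell_0\sin\psi.$$

This height is initially at least $y_0/2>\delta$ and tends to zero with $\psi$. We can therefore choose $\psi$ to make it $\delta$.

Both pieces have $u\le2/\ell_0\le1$, and their total length is at most $\ell_0(H+1)$. After positioning, the five pieces cost at most $CH$. With (11), this proves $H\le J^*\le CH$.

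*Cost of one piece.* Suppose $u\le Z$ on a descending line or arc, where $Z\ge1$. By (13), its cost exceeds its length by at most

$$\int_0^2g(\min\{2/\sigma,Z\})\,d\sigma=\frac{2g(Z)}Z+2\int_1^Z\frac{g(z)}{z^2}\,dz\le\frac{2g(Z)}{\beta Z}.\tag{16}$$

The last step uses $g(z)\le g(Z)(z/Z)^\lambda$.

For a parameter $\eta>0$, the remaining two constructions use

$$Z=g^{-1}(e^\eta),\qquad\ell=\ell_0\Phi(e^\eta).$$

Note that $\ell\ge\ell_0$ and $2e^\eta/\ell\le Z$.

*Construction for (4).* Let $\eta=H/n$ and $y_j=y_0e^{-j\eta}$. Join the heights $y_0,\dots,y_n$ by $n$ edges of length $\ell$, followed by a horizontal ray. The descent angles satisfy $\sin\psi_j=(y_{j-1}-y_j)/\ell$. They decrease with $j$ and are at most $\pi/6$.

Round the $n$ corners by left arcs of radius $r$, and stop at the end of the last arc. Each rounding uses less than $r\le\ell/2$ of an adjacent edge. On the $j$th line and the following arc, the descent angle is at most $\psi_j$ and the height is at least $y_j/2$. Therefore

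$$u\le2\sin\psi_j/y_j\le2e^\eta/\ell\le Z.$$

By (12) and (16), the positioned path has $2n+3$ pieces and costs at most

$$Cn\Phi(e^\eta)\le C(n+H)e^{\beta H/n}.$$

Taking $n=\min\{\lfloor(N-3)/2\rfloor,\lceil H\rceil\}$ proves the upper bound in (4).

*Construction for (5).* Choose $\eta\in(0,H/(2n))$ such that

$$y_0e^{-2n\eta}/(1+e^{-2\eta})=\delta.$$

This is possible by continuity, because $H>\log2$. Put $y_j=y_0e^{-2j\eta}$ and $w=\sin(\psi/2)$. The $j$th piece is the left arc on which

$$y=\frac{y_{j-1}y_j+\ell^2w^2}{y_{j-1}+y_j},$$

with $w$ decreasing from $y_{j-1}/\ell$ to $y_j/\ell$. Its radius is

$$\frac{\ell^2}{2(y_{j-1}+y_j)}\ge r.$$

Consecutive arcs agree in height and heading. Continue the last arc to $w=0$, where its height is $\delta$.

Each arc has length at most $\pi\ell/2$, since $\psi\le\pi w$. The arithmetic–geometric mean inequality gives $y\ge\ell we^{-\eta}$. Hence $u\le2w/y\le Z$.

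By (12) and (16), the positioned path has $n+3$ pieces and costs at most $C(n+H)e^{\beta H/(2n)}$. Taking $n=\min\{N-3,\lceil H\rceil\}$ proves the upper bound in (5). ∎

#### 3) Proof of Corollary 2

Consider a path of cost at most $aJ^*\le CH$, where $C$ may now depend on $a$. Let $(x,y,\theta)$ be its last waypoint before the goal.

The derivation of (15) for lines and arcs holds between any two heights. Applied to the last GMDM path, with $N=3$, it gives $\log(y/\delta)\le6\log G+C$. By (12), $G^\beta\le1+Q/3\le CH$. Thus

$$y\le Y:=C\delta H^{6/\beta}.$$

For small $\delta$, this waypoint is not the start, so it is a sample. Also, $|x|\le CH$.

The start and goal headings are horizontal. Follow the path downhill from the waypoint, forward or backward in time, until the heading is first horizontal. Since $|(\cos\theta)'|\le|y'|/r$, we obtain $1-|\cos\theta|\le Y/r$.

The waypoint therefore lies in a fixed subset of $\mathrm{SE}(2)$ of volume $O(HY^{3/2})$. A union bound over the samples completes the proof. ∎
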